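# Reaching Bethe Equilibria without Crossing a Singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular hypersurface of the Bethe free energy cuts the polytope of consistent beliefs into chambers, some of which consist of local minima. We ask whether every nondegenerate local minimum can be reached from infinite temperature, by varying the hamiltonian, without meeting this hypersurface. For binary variables on any graph the answer is yes: there is exactly one stable chamber (A). This chamber need not be contractible, and a path through it may have to break symmetries and overshoot the target correlations (B). If ternary variables or three-body interactions are allowed, the answer is no. There can be exponentially many stable chambers, and the global minimum can be cut off from infinite temperature (C).

## I. INTRODUCTION

The Bethe approximation replaces the Gibbs state of a graphical model by a critical point of a free energy on the polytope $\Gamma_0$ of consistent beliefs. Peltre [1] describes these critical points as intersections of two constraint surfaces, and studies the singular hypersurface $\bar\Sigma^1\subseteq\Gamma_0$ on which the surfaces are tangent. When a change of hamiltonian drives an equilibrium onto $\bar\Sigma^1$, it generically loses its stability and the system jumps.

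We ask whether these jumps can be avoided. *Starting from infinite temperature, with control over every field and coupling, can one lead the system continuously to any prescribed nondegenerate local minimum, through such minima only?* A gas can be turned into a liquid in this way, by going around the critical point. Geometrically, we ask how many components of $\Gamma_0\smallsetminus\bar\Sigma^1$ consist of local minima.

For graphs of binary variables there is only one, however large or frustrated the graph. Both hypotheses, binary variables and pairwise interactions, turn out to be needed.

### *A. Related work*

Fixed points of belief propagation (BP) are the critical points of the Bethe free energy [2]. The attracting ones are local minima [3]. Other local minima repel BP, but can be computed by double-loop algorithms [4]. Beliefs at which the Hessian has a negative direction are called unbelievable in [5].

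The closest work is by Watanabe and Fukumizu [6]. They relate the Hessian to the graph zeta function, and show that on a connected graph it is everywhere positive exactly when there is at most one loop. They also show that it stays positive when all correlations are scaled to zero, provided linearised BP has no real eigenvalue $\geq1$. This answers our question for the minima that attract BP. We know of no result for the remaining minima, for which scaling can fail.

Self-guided BP [7] follows one fixed point along a ray of couplings. Watanabe [8] determines the graphs on which all ferromagnetic fixed points along a field sweep lie on one curve. That curve may pass through folds and saddles, which we forbid.

Our main deformation uses the variance equations of Gaussian BP [9]. Their solutions are studied in depth by Watanabe [10], including a branch of small variances and an arc on which the variances diverge. We claim no novelty for these equations, nor for the preliminary facts of section II. What is new is their use to move Ising beliefs, and theorems A, B and C.

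### *B. Methods and Results*

On a binary graph the Hessian reduces to a matrix $B(\eta)$ that depends only on the edge correlations. We deform $\eta$ so that, up to congruence, only the diagonal of $B$ changes. The Jacobian of that diagonal is governed by $B(\eta^2)$. According to whether $B(\eta^2)$ is positive, the diagonal can be kept from falling all the way to infinite temperature, or all the way to zero temperature. In the second case a frustrated loop provides the way back.

The negative result rests on a corner of $\Gamma_0$ held in place by exactly as many hard constraints as there are degrees of freedom. Loosening any of them releases an unstable mode.

The sections are as follows.

- II. STABLE BELIEFS defines stable chambers and recalls the Hessian of binary graphs.
- III. THE STABLE CHAMBER OF A BINARY GRAPH proves uniqueness of the chamber (theorem A) and exhibits obstructions inside it (theorem B).
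- IV. ISOLATED CHAMBERS constructs inaccessible equilibria (theorem C).

The two longer proofs are in the appendices.

### *C. Notations*

Each vertex $i$ of a finite set $\Omega$ carries a variable with values in a finite set $E_i$, and $n=|\Omega|$. The hypergraph $K$ consists of maximal regions that pairwise share at most one vertex, together with the vertices and $\varnothing$. It is a graph when regions have at most two vertices, and we then write $i\frown j$ for neighbours.

The Bethe coefficients are $c_{\rm a}=1$ on regions with several vertices and $c_i=1-d_i$, where $d_i$ counts such regions containing $i$. We write $\Gamma_0$ for the open polytope of positive beliefs $(p_{\rm a})$ that are consistent under marginalisation. With $S$ the Shannon entropy, the Bethe entropy and free energy are
$$\check S(p)=\sum_{\rm a}c_{\rm a}S(p_{\rm a}),\qquad \check{\mathcal F}^\beta(p)=\langle p,h\rangle-\beta^{-1}\check S(p).$$

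## II. STABLE BELIEFS

### *A. Chambers*

The Hessian of $-\check S$ on tangent vectors $\dot p$ of $\Gamma_0$ is
$$Q_p(\dot p)=\sum_{\rm a}c_{\rm a}\sum_{x\in E_{\rm a}}\frac{\dot p_{\rm a}(x)^2}{p_{\rm a}(x)}.\tag{1}$$
It is also the Hessian of $\beta\check{\mathcal F}^\beta$, for every $h$.

Each $p\in\Gamma_0$ is critical at $\beta=1$ for the potentials $h_{\rm a}=-c_{\rm a}\ln p_{\rm a}$. A tangent vector preserves their total energy to first order, up to a constant, exactly when it lies in $\operatorname{Ker}Q_p$. The singular degree of [1] is therefore the nullity of $Q_p$.

The uniform belief corresponds to infinite temperature. There $Q_p$ is positive definite: splitting the functions $\dot p_{\rm a}/p_{\rm a}$ into orthogonal interactions, each interaction is counted with total coefficient $1$.

**Definition 1.** Let $\nu_p$ be the number of nonpositive eigenvalues of $Q_p$. Call $p$ *stable* if $\nu_p=0$. The components of the set of stable beliefs are the *stable chambers*. A belief is *accessible* if it lies in the chamber of the uniform belief.

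A path of stable beliefs is thus a path of hamiltonians along which a nondegenerate local minimum moves continuously.

### *B. Binary graphs*

Let $K$ be a graph of variables $x_i=\pm1$. Let $\eta_{ij}\in(-1,1)$ be the correlation coefficient of $x_i$ and $x_j$ under $p_{ij}$. Define a quadratic form on $\mathbb R^\Omega$, identified with its matrix, by
$$B(\eta)(f)=\sum_if_i^2+\sum_{ij}B_{ij}(f),\qquad B_{ij}(f)=\frac{\eta_{ij}^2(f_i^2+f_j^2)-2\eta_{ij}f_if_j}{1-\eta_{ij}^2}.\tag{2}$$

**Proposition 2.** *The form $Q_p$ is congruent to the direct sum of $B(\eta)$ and a positive definite form. Every $\eta$ comes from a unique belief with uniform vertex marginals, and $p$ is joined to that belief by a path of constant $\eta$.*

*Proof.* Let $u_i$ be the spin $x_i$, centred and normalised for $p_i$. Let $v_{ij}$ be a unit vector of $L^2(p_{ij})$ orthogonal to $1,u_i,u_j$. Write
$$\dot p_i=p_if_iu_i,\qquad \dot p_{ij}=p_{ij}(\alpha u_i+\alpha'u_j+g_{ij}v_{ij}).$$
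Consistency reads $\alpha+\eta_{ij}\alpha'=f_i$ and $\eta_{ij}\alpha+\alpha'=f_j$. The edge then contributes $f_i^2+f_j^2+B_{ij}(f)+g_{ij}^2$ to (1). Hence $Q_p=B(\eta)(f)+\sum g_{ij}^2$.

Writing $p_i(x_i)\propto e^{b_ix_i}$, we have
$$p_{ij}(x_i,x_j)=\frac{e^{b_ix_i+b_jx_j}+\eta_{ij}x_ix_j}{4\cosh b_i\cosh b_j}.$$
This is positive at $b=0$. If it is positive at $b$, it is positive at $sb$ for $0\le s\le1$, since $e^{sr}\geq\min(1,e^r)$. ∎

We may therefore work in the cube of correlations, and write $\nu(\eta)$.

**Lemma 3.** *If each component of $K$ has at most one loop, then $B(\eta)$ is positive definite for every $\eta$.*

*Proof.* Orient the edges so that each vertex is the head of at most one edge. For an edge $i\to j$ we have $B_{ij}(f)+f_j^2=(f_j-\eta_{ij}f_i)^2/(1-\eta_{ij}^2)$. So $B(\eta)(f)$ is the sum of these squares and of the $f_j^2$ at vertices that are not heads. If all vanish, $|f|$ cannot have a positive maximum. ∎

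**Lemma 4.** *Let $0\le\theta_{ij}<1$. Then $B(\theta)$ is positive definite if and only if $\sum_\gamma\prod_{e\in\gamma}\theta_e$ converges, the sum running over non-backtracking walks. In particular, positivity is preserved when the $\theta_{ij}$ decrease.*

*Proof.* By iteration from zero, the series converges exactly when the system
$$\phi_{j\to i}=\theta_{ij}\Big(1+\sum_{l\frown j,\ l\neq i}\phi_{l\to j}\Big)\tag{3}$$
has a nonnegative solution. Solutions of (3) correspond to solutions of $B(\theta)\xi=\mathbf 1$ through
$$\xi_i=1+\sum_{j\frown i}\phi_{j\to i},\qquad \phi_{j\to i}=\frac{\theta_{ij}(\xi_j-\theta_{ij}\xi_i)}{1-\theta_{ij}^2}.$$
A symmetric matrix $B$ with nonpositive off-diagonal entries is positive definite exactly when $B\xi=\mathbf 1$ has a positive solution, and its inverse then has nonnegative entries [11, ch. 6].

Clearly $\phi\geq0$ gives $\xi>0$. Conversely, let $\xi>0$, and suppose some $\phi_{j\to i}$ is negative. Choose it with $\xi_j$ minimal. By (3), some $\phi_{l\to j}$ is negative. Then $\xi_l<\theta_{lj}\xi_j<\xi_j$, a contradiction. ∎

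We call $\eta$ *subcritical* when $B(\eta^2)$ is positive definite, squares being taken edge by edge. By lemma 4 this is a Kesten–Stigum condition.

## III. THE STABLE CHAMBER OF A BINARY GRAPH

### *A. Connectedness*

**Theorem A.** *Let $K$ be any graph of binary variables. Every $p\in\Gamma_0$ is joined to the uniform belief by a path along which $\nu$ never exceeds $\nu_p$. In particular there is exactly one stable chamber, and every stable belief is accessible.*

The proof, in appendix A, uses the following deformation. Given $\eta$, put $a_{ij}=\eta_{ij}/(1-\eta_{ij}^2)$. For $x\in\mathbb R^\Omega$, define $\eta(x)$ and $D(x)$ by
$$\frac{\eta_{ij}(x)}{1-\eta_{ij}(x)^2}=a_{ij}e^{x_i+x_j},\qquad D_i(x)=e^{-2x_i}\Big(1+\sum_{j\frown i}\frac{\eta_{ij}(x)^2}{1-\eta_{ij}(x)^2}\Big).\tag{4}$$
Thus $\eta(0)=\eta$, and $|\eta_{ij}(x)|$ is a nondecreasing function of $x_i+x_j$. The $e^{2x_i}$ play the role of the Gaussian variances of [9, 10].

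**Proposition 5.** *Let $A$ be the matrix with entries $a_{ij}$ on edges and $0$ elsewhere. Then $B(\eta(x))$ is congruent to $\operatorname{diag}D(x)-A$, and*
$$\frac{\partial D_i}{\partial x_j}=-2e^{-2x_i}\,\big[B(\eta(x)^2)\big]_{i,j}.\tag{5}$$

*Proof.* The congruence is by the diagonal matrix with entries $e^{x_i}$. On an edge $ij$, the quantity $g=\eta^2/(1-\eta^2)$ satisfies
$$g(1+g)=a_{ij}^2e^{2x_i+2x_j}.\tag{6}$$
Hence $\partial_ig=\partial_jg=2g(1+g)/(1+2g)=2\eta^2/(1-\eta^4)$. This gives (5) off the diagonal. On the diagonal, use also $g-\eta^2/(1-\eta^4)=\eta^4/(1-\eta^4)$. ∎

Raising $D$ can only improve stability. At a subcritical belief, (5) lets us raise $D$ while weakening all correlations. Otherwise we strengthen all correlations, keeping $D$ above a safe level, until they are nearly rigid. A spanning tree with one frustrated loop then holds the system while the other edges are switched off.

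### *B. Obstructions inside the chamber*

The construction just outlined strengthens correlations and singles out a spanning subgraph. Neither an overshoot nor a loss of symmetry can be avoided in general.

Let $K$ be the complete tripartite graph with parts $V_1,V_2,V_3$ of eight vertices each. The group $\mathfrak G=(\mathbb Z/8)^3$ acts by rotating each part. Let $p^s$ be the belief with uniform vertex marginals and all correlations equal to $-s$.

**Theorem B.** *The belief $p^s$ is stable for $1/3<s<1$, and the following hold.*

1. *For $s$ close enough to $1/3$, some $|\eta_{ij}|$ exceeds $s$ along every stable path from $p^s$ to the uniform belief.*
2. *No stable path of $\mathfrak G$-invariant beliefs joins $p^s$ to the uniform belief.*
3. *The stable chamber of $K$ is not contractible.*

*Proof.* The graph is 16-regular, has 192 edges, and its adjacency matrix has least eigenvalue $-8$. The least eigenvalue of $(1-s^2)B$ at $p^s$ is therefore $1+15s^2-8s=(3s-1)(5s-1)$, which is positive for $s>1/3$.

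(1) Let $f$ and $f'$ equal $\cos(2\pi k/3)$ and $\sin(2\pi k/3)$ on $V_k$. If $\eta_{ij}=-r_{ij}$, then (2) gives
$$B(f)+B(f')=24+\sum_{ij}\frac{2r_{ij}^2-r_{ij}}{1-r_{ij}^2}=\sum_{ij}\psi(r_{ij}),\qquad\psi(r)=\frac{(3r-1)(5r-1)}{8(1-r^2)}.$$
Consider a path from $p^s$ to the uniform belief on which all $|\eta_{ij}|\le s$. At the first time some $r_{ij}$ equals $1/4$, all of them lie in $[1/4,s]$. Now $\psi(1/4)=-1/120$ and $\psi\le0$ on $[1/4,1/3]$. So the sum is at most $-1/120+191\max_{[1/3,s]}\psi$, which is negative for $s$ close to $1/3$.

(2) An invariant belief has three correlations, one for each pair of parts. Along an invariant path, their largest modulus equals $1/4$ at some time. Say it is attained between $V_1$ and $V_2$, with sign $\sigma$. For $f=\mathbf 1_{V_1}+\sigma\mathbf 1_{V_2}$,
$$B(f)\le16-64\cdot\tfrac25+128\cdot\tfrac1{15}=-\tfrac{16}{15}<0.$$

(3) By Smith's theorem [12, ch. III], if a finite 2-group acts smoothly on a manifold with the mod 2 homology of a point, then its fixed set also has the mod 2 homology of a point. The 2-group $\mathfrak G$ acts on the stable chamber, and its fixed set is disconnected by (2). ∎

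## IV. ISOLATED CHAMBERS

**Theorem C.** *For every large enough even $L$, there is a connected hypergraph $K$ on $n=3L$ vertices with at least $2^{2n/3}$ stable chambers. It may be taken to be either*

- *(I) a graph of maximal degree 4 whose variables take two or three values, or*
- *(II) a hypergraph of binary variables whose regions have at most three vertices.*

*Moreover there is a hamiltonian whose Bethe free energy has, at every low enough temperature, a unique global minimiser. This minimiser is stable and inaccessible. No continuous path of local minima in $\Gamma_0$, even degenerate ones, joins it to the uniform belief.*

The hypergraph is a ring of small pieces, each of which doubles a probability. Binary variables now take the values $0$ and $1$.

**Definition 6.** A *lever* has two binary ends, a short end $s$ and a long end $\ell$, and two inner vertices. Each of its maximal regions carries a rule.

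- Type I has a binary vertex $u$ and a vertex $t$ with values $0,1,2$. The edges $ts$, $tu$, $su$, $t\ell$ carry the rules
$$x_s=[x_t=1],\qquad x_u=[x_t=2],\qquad x_u=x_s,\qquad x_\ell=[x_t=1]+[x_t=2].$$
- Type II has binary vertices $u,u'$. The regions $su$, $su'$, $uu'\ell$ carry the rules
$$x_u=x_s,\qquad x_{u'}=x_s,\qquad x_\ell=x_u+x_{u'}.$$

An entry of a belief is *forbidden* if its configuration breaks the rule of its region. The forbidden entries are denoted $z_\alpha$.

In the ring, each end belongs to two levers. We split its Bethe coefficient between them, giving $\frac12-2$ to a lever of which it is the short end and $\frac12-1$ to a lever of which it is the long end. Let $q$ be the resulting share of a lever in (1), with the forbidden entries left out.

**Lemma 7.** *The consistent normalised tables on a lever, with positivity not imposed, are affinely parametrised by $y=p_s(1)$ and the $z_\alpha$. One has*
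$$p_\ell(1)=2y+\sum_\alpha\kappa_\alpha z_\alpha,\qquad 1\le|\kappa_\alpha|\le2.\tag{7}$$
*If $z=0$ and $0<y<1/2$, all other entries and all vertex marginals are positive. For tangent vectors with $\dot z=0$, one then has*
$$q=\frac{4y-1}{2y(1-y)(1-2y)}\,\dot y^2.\tag{8}$$

*Proof.* Take the expectation of the difference between the two sides of a rule. This gives a linear equation between vertex marginals, in which each forbidden entry of that region has coefficient $\pm1$ or $\pm2$.

In type I these equations successively determine $p_t(1)$, $p_u(1)$, $p_t(2)$ and $p_\ell(1)$. In type II they determine $p_u(1)$, $p_{u'}(1)$ and $p_\ell(1)$. Each equation enters the formula for $p_\ell(1)$ once, with coefficient $\pm1$, which gives (7).

An edge has one allowed entry for each state of $t$, or of $s$ if it does not contain $t$, and this entry is fixed by the corresponding marginal. The three allowed entries of $uu'\ell$ are fixed by $p_u$, $p_{u'}$ and normalisation. The equations above supply the remaining consistency conditions.

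At $z=0$, each table is a copy of $(1-y,y)$ or of $(1-2y,y,y)$, and $p_\ell=(1-2y,2y)$. The first contributes $I=\dot y^2/(y(1-y))$ to (1), before weighting. The other two each contribute $I'=2\dot y^2/(y(1-2y))$. In both types, the maximal regions and inner vertices contribute $I'$ in total. Hence $q=I'-\frac32I-\frac12I'$, which is (8). ∎

At $y=1/5$, formula (8) gives $q=-\frac{25}{24}\dot y^2$, so a lever that is free to move is unstable. We close a long chain of levers into a ring that pins this value. Any violation of a rule then displaces the whole ring, while its stiffness is paid for only once. Appendix B turns this into a closed wall of unstable beliefs.

In type I these equilibria also repel BP. Replacing $p_{ij}$ by $\lambda p_{ij}+(1-\lambda)p_ip_j$ multiplies the linearised BP map by $\lambda$. As in [6], a belief at which this map has no real eigenvalue $\geq1$ is therefore accessible. So at the minimiser of theorem C the map has a real eigenvalue greater than $1$, and no choice of time step stabilises it.

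## V. CONCLUSION

For Ising models on graphs, the jumps caused by Bethe singularities can always be avoided by a suitable choice of path, because all nondegenerate local minima form a single phase. With ternary variables or three-body interactions there are phases that no stable path reaches.

Some questions remain. The chambers of theorem C surround fractional vertices of the polytope, and we do not know whether true marginals can be stable and inaccessible. The graphs used there mix two alphabet sizes, so the case where all variables take the same number $q\geq3$ of values is not settled. We also do not know whether the stable chamber of a binary graph is always simply connected.

## APPENDIX A. PROOF OF THEOREM A

By proposition 2 it suffices to join $\eta$ to $0$. The form $B$ splits over components, so assume $K$ connected. By lemma 3, assume it has more edges than vertices. Put $k=\nu(\eta)$. The set $\{\nu\le k\}$ is open, so after a small move we may assume that no $\eta_{ij}$ vanishes. We use the deformation (4).

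***Subcritical case.*** By lemma 4, $B(\eta(x)^2)$ is positive definite whenever $x\le0$, and its inverse has nonnegative entries. Solve
$$\dot x=-\tfrac12\,B(\eta(x)^2)^{-1}\,(e^{2x_i})_{i\in\Omega},\qquad x(0)=0.$$
Every coordinate decreases, and (5) gives $D_i(x(t))=D_i(0)+t$. Since $e^{-2x_i}\le D_i$, the solution stays bounded on bounded intervals, and so exists for all $t\geq0$. By proposition 5, $\nu\le k$ along it.

By (6) and $x\le0$,
$$D_i\le e^{-2x_i}+\sum_ja_{ij}^2e^{2x_j}\le e^{-2x_i}+\sum_ja_{ij}^2.$$
Hence every $x_i\to-\infty$, and $\eta(x(t))\to0$.

***Remaining case, cooling.*** Suppose $B(\eta^2)$ is not positive definite. By Sard's theorem, choose a regular value $\bar D$ of the map $D$ with $0<\bar D_i<D_i(0)$ for all $i$. Take it so close to $D(0)$ that $\operatorname{diag}\bar D-A$ has at most $k$ nonpositive eigenvalues. Solve
$$\dot x_i=1-\bar D_i/D_i(x),\qquad x(0)=0.$$
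The vector $w=D(x)-\bar D$ satisfies the linear system
$$\dot w_i=\sum_j\frac{\partial_jD_i}{D_j}\,w_j,$$
whose off-diagonal coefficients are nonnegative by (5). So $w$ stays positive and $0<\dot x_i<1$. The solution therefore exists for all $t\geq0$, it increases, and $\nu\le k$ along it by proposition 5.

Suppose it is bounded. It then converges to some $x^*$ with $D(x^*)=\bar D$. The matrix $B^*=B(\eta(x^*)^2)$ is not positive definite, by lemma 4. It is invertible, by (5) and the choice of $\bar D$. Its least eigenvalue is thus some $-\lambda<0$, with a positive eigenvector $\xi$ by the Perron–Frobenius theorem. By (5),
$$\sum_i\xi_ie^{2x_i^*}\big(D_i(x)-\bar D_i\big)=2\lambda\,\langle\xi,x-x^*\rangle+o(|x-x^*|).$$
At $x=x(t)$ the left side is positive. The right side is negative for large $t$, because $x(t)<x^*$ in every coordinate. This is a contradiction.

So some $x_j\to\infty$. If a neighbour's coordinate $x_i$ stayed bounded, (6) would give $D_i\to\infty$, and then $\dot x_i\to1$, which is absurd. By connectedness all coordinates diverge. Hence all $|\eta_{ij}|\to1$, with constant signs $\sigma_{ij}$.

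***Remaining case, release.*** Put $\tau_{ij}=(1+|\eta_{ij}|)/(1-|\eta_{ij}|)$. For any correlation of sign $\sigma_{ij}$, or zero,
$$B_{ij}(f)=\tfrac14\tau_{ij}(f_i-\sigma_{ij}f_j)^2+\tfrac14\tau_{ij}^{-1}(f_i+\sigma_{ij}f_j)^2-\tfrac12(f_i^2+f_j^2).$$
So for any set $F$ of edges, and whatever the correlations outside $F$,
$$B(f)\geq\tfrac14\sum_{ij\in F}\tau_{ij}(f_i-\sigma_{ij}f_j)^2-\tfrac12\sum_id_if_i^2.\tag{9}$$

Suppose first that some cycle has a negative product of signs. Take for $F$ a spanning tree together with an edge closing such a cycle. Then $\sum_F(f_i-\sigma_{ij}f_j)^2$ is positive definite. Far enough along the cooling path, (9) gives $\nu=0$ for all values of the correlations outside $F$.

Otherwise $\sigma_{ij}=f_if_j$ for some $f\in\{\pm1\}^\Omega$. Along the cooling path,
$$B(f)=n-\sum_{ij}\frac{2|\eta_{ij}|}{1+|\eta_{ij}|}$$
tends to $n$ minus the number of edges, which is negative. So $k\geq1$. Take for $F$ a spanning tree. The sum over $F$ is positive definite on a hyperplane. Far enough along the path, (9) gives $\nu\le1$ for all values of the correlations outside $F$.

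In both cases we move the correlations outside $F$ to zero, keeping $\nu\le k$. The form is now that of the graph $F$, which has at most one loop. By lemma 3, the remaining correlations can be moved to zero with $\nu=0$. ∎

## APPENDIX B. PROOF OF THEOREM C

***The ring.*** Fix a type of lever and take binary vertices $b_1,\dots,b_L$. For $1\le k<L$, lever $k$ joins $b_k$ and $b_{k+1}$, with its short end at the odd index. Lever $L$ has short end $b_L$ and long end $b_1$, with the two states of $b_1$ exchanged in its rule. There are $3L$ vertices, at least $2L$ of them binary.

Put $w_j=2p_{b_j}(1)$ for odd $j$ and $w_j=p_{b_j}(1)$ for even $j$. Let $R_k=\sum\kappa_\alpha z_\alpha$, summed over the forbidden entries of lever $k$. By (7), the levers glue to consistent tables on the ring exactly when
$$w_{k+1}-w_k=(-1)^{k+1}R_k\quad(k<L),\qquad w_1+4w_L=2-2R_L.\tag{10}$$
This system has a unique solution, of the form
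$$w_j=\tfrac25+\sum_\alpha G_{j\alpha}z_\alpha,\qquad\tfrac15\le|G_{j\alpha}|\le2.\tag{11}$$
Indeed, for $\alpha$ in lever $k<L$, the modulus $|G_{j\alpha}|$ is $\frac45|\kappa_\alpha|$ if $j\le k$ and $\frac15|\kappa_\alpha|$ if $j>k$. For $\alpha$ in lever $L$ it is $\frac25|\kappa_\alpha|$.

The forbidden entries are thus affine coordinates on $\Gamma_0$. At $z=0$, the short-end probabilities are $y_k=1/5$ for $k<L$ and $y_L=2/5$. All allowed entries and vertex marginals are then at least $1/5$. The Hessian is
$$Q_p=\sum_\alpha\frac{\dot z_\alpha^2}{z_\alpha}+\sum_{k=1}^Lq_k.\tag{12}$$

***The wall.*** Let $Z=\sum_\alpha z_\alpha$. By (11), for $z\geq0$ each $y_k$ is within $2Z$ of its value at $z=0$. Each $q_k$ is a quadratic form in $\dot y_k$ and the $\dot z_\alpha$ of lever $k$, with coefficients continuous in the coordinates of that lever.

Since $25/24>1$, lemma 7 provides constants $\varepsilon\in(0,1/10)$ and $C>0$, *independent of $L$*, with the following property. Whenever $z\geq0$ and $Z\le\varepsilon$, all entries and marginals are within $1/20$ of their values at $z=0$, and
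$$q_k\le-\dot y_k^2+C\sum_{\alpha\in k}\dot z_\alpha^2\quad(k<L),\qquad q_L\le C\dot y_L^2+C\sum_{\alpha\in L}\dot z_\alpha^2.\tag{13}$$

Let $p\in\Gamma_0$ satisfy $Z=\varepsilon$. Among levers $1,\dots,L-1$, take twenty disjoint runs of $m=\lfloor(L-1)/20\rfloor$ consecutive levers. In one of these runs the forbidden entries sum to at most $\varepsilon/20$. Let $b_j$ be an end of a lever in that run, and consider the tangent vector
$$\dot z_\alpha=\operatorname{sign}(G_{j\alpha})\,z_\alpha.$$

By (11), $\dot w_j\geq\varepsilon/5$. By (10), $\dot w$ varies by at most $\varepsilon/10$ along the run. Hence $\dot y_k\geq\varepsilon/20$ for each of its $m$ levers. We also have
$$\sum_\alpha\dot z_\alpha^2/z_\alpha=\varepsilon,\qquad\sum_\alpha\dot z_\alpha^2\le\varepsilon^2,\qquad|\dot y_L|\le2\varepsilon.$$
So (12) and (13) give
$$Q_p(\dot p)\le\varepsilon+5C\varepsilon^2-\frac{m\varepsilon^2}{400}.$$
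This is negative as soon as $m>400(5C+1/\varepsilon)$. For such $L$, no belief on the wall $\{Z=\varepsilon\}$ is a local minimum for any hamiltonian. The uniform belief lies outside the wall, since each maximal region contributes at least $1/2$ to $Z$ there.

***The chambers.*** Fix such an $L$. On $\{z\geq0,\ Z\le\varepsilon\}$, the function $-\check S$ is the sum of $\sum z_\alpha\ln z_\alpha$ and a smooth function. So there is $\delta\in(0,\varepsilon)$ such that every belief with $z>0$ and $Z\le\delta$ is stable. The region $\{Z<\varepsilon\}$ therefore contains a whole stable chamber, which is inaccessible.

In this region every binary variable has $p_i(1)<1/2$. Exchanging the states of any set of binary variables preserves $\Gamma_0$ and $\check S$, and different sets send the region to disjoint copies. This gives at least $2^{2L}=2^{2n/3}$ stable chambers.

***The global minimum.*** On each maximal region, let $h_{\rm a}$ be the indicator of the forbidden configurations. Then $\beta\check{\mathcal F}^\beta=\beta Z-\check S$. The entropy is continuous and bounded on the closure of $\Gamma_0$, and $Z$ vanishes at $z=0$. So for large $\beta$, every global minimiser on the closure has $Z<\delta$.

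On $\{z\geq0,\ Z\le\delta\}$ the free energy is strictly convex. Its derivative in $z_\alpha$ is $-\infty$ wherever $z_\alpha=0$. The minimiser is therefore unique, positive and stable. Every path in $\Gamma_0$ from it to the uniform belief meets the wall. ∎
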